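# Kernel Regression under Multistage Adaptive Designs: The Worst-Case Uniform Error for Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ trials on $[0,1]^d$ are made in $t$ adaptive stages. A Nadaraya–Watson estimate is computed with a radial, nonincreasing, piecewise Lipschitz kernel, and its bandwidth may depend on the data and on the location. Dey (2007), whose designs for locating maxima rely on such estimates, conjectured that they stay uniformly consistent if every window holds enough data. We determine how much is enough, in the worst case over $t$-stage designs.

Let the errors be sub-Gaussian with variance proxy one, and let each window carry kernel mass at least $k$, where $t=o(k)$ and $k=o(n)$. For the naive kernel in dimension $d\ge2$, the worst-case uniform stochastic error is
$$(1+o(1))\sqrt{2\lceil d/2\rceil\, t\log(n/k)/k}.$$
If $d=1$, or if the kernel does not jump to zero, its order is $\sqrt{(t+\log n)/k}$, provided that $k\le n^{1-\gamma}$ for some $\gamma>0$. When arbitrarily small bandwidths are allowed, the term in $t$ is present even for the normal kernel. For bandwidths that control the bias, we deduce necessary and sufficient conditions for uniform consistency. The upper bounds cover Dey's designs, while the lower bounds use designs built for the purpose.

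# Chapter 1. Introduction

## 1.1 Problem description

Dey [8] proposed two adaptive designs for locating all the global maxima of a regression function. Both alternate between computing a kernel estimate and placing new trials where that estimate is large. His theorems assume that the successive estimates are uniformly consistent. Section 5.1 of [8] discusses this assumption for a bandwidth that never changes. It conjectures that, under suitable conditions, the bandwidth may vary with the stage and the location, as long as every point has enough data nearby. We show that the amount of data needed depends on the number of stages, the dimension and the edge of the kernel.

**Designs.** Let $\mathcal X=[0,1]^d$, let $M$ be continuous on $\mathcal X$, and let
$$Y_i=M(X_i)+e_i,\qquad e_i=\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$
Here $0\le\sigma\le1$ and the $\varepsilon_i$ are independent. They satisfy one of the following conditions:

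- **(SG)** $E e^{\lambda\varepsilon_i}\le e^{\lambda^2/2}$ for all real $\lambda$.
- **(FV)** $E\varepsilon_i=0$ and $E\varepsilon_i^2=1$, as in [8].

A *$t$-stage design* splits $\{1,\dots,n\}$ into nonrandom consecutive blocks $I_1,\dots,I_t$ of sizes $n_1,\dots,n_t\ge0$. The points of a block are measurable functions of the data from earlier blocks and of a randomization independent of the errors. Both methods of [8] have this form. We write $\mathcal F_s$ for the $\sigma$-field generated by the randomization and the errors of the first $s$ stages.

**Kernels.** Throughout, a *kernel* is an integrable function $\kappa(\|u\|)$ on $\mathbb R^d$ with $\kappa(0)=1$ and
$$\kappa=\kappa_0+\sum_{j=1}^p\alpha_j\mathbf 1_{[0,r_j]},\qquad p\ge0,\quad\alpha_j>0,\quad 0<r_1<\dots<r_p. \tag{1.1}$$
The function $\kappa_0$ is nonnegative, nonincreasing and Lipschitz. Integrability and monotonicity give $r^d\kappa(r)\to0$ as $r\to\infty$.

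The kernel has a *sharp edge* if $p\ge1$ and $\kappa=0$ on $(r_p,\infty)$. The *height* of the edge is $\alpha=\kappa(r_p)=\alpha_p$. The naive kernel $\mathbf 1_{[0,1]}$ has a sharp edge of height one. The normal and Epanechnikov kernels have none.

**Criterion.** For $s\le t$, $x\in\mathcal X$ and $0<h\le1$, put $w_i=\kappa(\|X_i-x\|/h)$. With sums over the first $s$ stages, let
$$W_s(x,h)=\sum w_i,\qquad S_s(x,h)=\sum w_ie_i,\qquad \hat M_s(x,h)=\frac{\sum w_iY_i}{W_s(x,h)}.$$
We read "enough data" as $W_s(x,h)\ge k$ for a positive integer $k$, and study
$$\Delta_n=\sup\left\{\frac{|S_s(x,h)|}{W_s(x,h)}:\ s\le t,\ x\in\mathcal X,\ 0<h\le1,\ W_s(x,h)\ge k\right\}. \tag{1.2}$$
An empty supremum is zero. Probability spaces are complete, so that such suprema are measurable.

The rest of the error is bias. Let $\omega$ be the modulus of continuity of $M$. If $W_s\ge k$, separating the trials within distance $r$ of $x$ from the others gives
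$$\left|\hat M_s(x,h)-M(x)-\frac{S_s(x,h)}{W_s(x,h)}\right|\le\omega(r)+2\|M\|_\infty\frac nk\,\kappa(r/h)\qquad(r>0). \tag{1.3}$$

## 1.2 Kernel estimates under adaptive designs: Literature survey

For independent observations, uniform consistency goes back to Devroye [7] and Mack and Silverman [14]. Einmahl and Mason [11] made it uniform in the bandwidth. For nearest neighbor and related averages over $k$ points, Jiang [13] and Bettinger, Portier and Saumard [4] bound the stochastic error by a multiple of $\sqrt{(\log n)/k}$. In these works the design does not react to the errors. Wang and Chan [17] treat martingale errors, for Lipschitz kernels and a nonrandom bandwidth.

It is known that adaptivity can destroy uniform laws of large numbers. Bisection gives the basic example (Ben-Eliezer and Yogev [3]). The general theory is due to Rakhlin, Sridharan and Tewari [15] and to Alon et al. [1]. The closest work to ours is that of Bhattacharjee, So and Dasgupta [5]. They show that unrestricted adaptive sampling can defeat the $k$-nearest neighbor rule by making patterns out of noise. They also show that uniform absolute continuity of the sampling restores online consistency.

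We borrow three ideas.

- Repeating each query of a bisection and following the sign of the block sum is the lower-bound device of Ben-David, Pál and Shalev-Shwartz [2].
- The exponent $\lceil d/2\rceil$ comes from Clarkson and Shor [6], through the shallow packing lemma of Dutta, Ezra and Ghosh [9].
- Our Lemma 2.1 is a local variant of the multipartite configurations of Edelsbrunner and Pach [10], which in turn follow Lenz.

## 1.3 Limitations of the known results

1. Balls have infinite Littlestone dimension, so the bounds of [1, 15] do not apply to the windows of the naive kernel. Like [5], they do not take the number of stages into account.

2. For the naive kernel, a union bound applied at each stage gives the order $\sqrt{t(\log n)/k}$. It does not tell whether the logarithm must be paid once or at every stage.

3. Covering arguments for smooth kernels need a lower bound on the bandwidth. They do not tell whether such a bound is necessary.

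The results below settle these points. To our knowledge, the constant in Theorem 3.1 is new even for $t=1$.

# Chapter 2. Proposed Designs

The lower bounds come from two designs. Both are defined for large $n$ when $n/k\to\infty$, and neither uses any knowledge of $M$. Put
$$q=\lceil d/2\rceil,\qquad L=\log(n/k),\qquad G=\lfloor(n/4k)^{1/d}\rfloor,\qquad x_0=\left(\tfrac1{2G},\dots,\tfrac1{2G}\right).$$
Each construction uses at most $n/2$ trials, all within distance $1/(4G)$ of $x_0$. The remaining *spare* trials are made in the first stage, spread as evenly as possible over the grid $\{0,1/G,\dots,(G-1)/G\}^d$. Every grid point thus receives at least $2k$ trials.

We also fix $R=n^{c_\kappa}$. The constant $c_\kappa\ge1$ depends only on the kernel, and is so large that for $n\ge2$
$$\kappa(R)\le\frac1n,\qquad \kappa(1/R)\ge1-\frac1n,\qquad |\kappa_0(r)-\kappa_0(r')|\le\frac1n\ \text{ if }|r-r'|\le\frac1R. \tag{2.1}$$
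The closed ball with center $x$ and radius $r$ is written $B(x,r)$.

## 2.1 First design

This design is for a kernel with a sharp edge, when $d\ge2$. It places $q$ groups of sites near the boundary of a window. An arbitrarily small shift of the window can then take in any one site from each group and leave out all the others.

**Lemma 2.1.** *Let $d\ge2$, $N\ge1$ and $\epsilon>0$. There are unit vectors $u_1,\dots,u_q$ and points $z_{a,j}$, for $1\le a\le q$ and $1\le j\le N$, with $\|z_{a,j}-u_a\|<\epsilon$ and the following property. For each $\mathbf j=(j_1,\dots,j_q)\in\{1,\dots,N\}^q$ there is a point $y_{\mathbf j}$ with $\|y_{\mathbf j}\|<\epsilon$ and*
$$\|z_{a,j}-y_{\mathbf j}\|<1\ \text{ if } j=j_a,\qquad \|z_{a,j}-y_{\mathbf j}\|>1\ \text{ if } j\ne j_a. \tag{2.2}$$

*Proof.* See Section A.4. □

### 2.1.1 Algorithm

The parameters are $N$ and positive integers $b_{s,a}$, for $s\le t$ and $a\le q$. Put $\ell=1/(8G)$, $h^*=\ell/r_p$ and $c_0=x_0$. Choose $\delta_0\in(0,e^{-n}]$ so small that $\kappa\le\alpha+1/n$ on $[(1-2\delta_0)r_p,r_p]$. For $s=1,\dots,t$, do the following.

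1. Take the configuration of Lemma 2.1 with $\epsilon=\delta_{s-1}/2$. Choose $\delta_s\in(0,\delta_{s-1}/2]$ so small that, for every $\mathbf j$, (2.2) remains true when $y_{\mathbf j}$ moves by at most $\delta_s$.

2. Make $b_{s,a}$ trials at each site $c_{s-1}+\ell z_{a,j}$. The $N$ sites with the same $s$ and $a$ form a *group*.

3. In group $a$, call the site with the largest mean response the *winner*, and let $j_a$ be its index. Break ties by the smallest index. Put $c_s=c_{s-1}+\ell y_{\mathbf j}$.

Finally put $x^*=c_t$.

**Fact.** In the window $(x^*,h^*)$, every trial at a winner has weight in $[\alpha,\alpha+1/n]$. The other sites and the grid points have weight zero. Every group has diameter at most $e^{-n}$.

Indeed, the balls $B(c_s,\delta_s\ell)$ are nested, so each contains $x^*$. By (2.2), $B(x^*,\ell)$ contains the winners and no other site. It misses the grid, whose distance from $x_0$ is at least $4\ell$. The distance from any site to $x^*$ differs from $\ell$ by at most $2\delta_0\ell$, which gives the claim about the weights. A group at stage $s$ has diameter at most $\delta_{s-1}\ell\le e^{-n}$.

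## 2.2 Second design

This design works for every kernel and every $d$, when $t\le k$. It keeps the center of the window fixed and bisects the logarithm of the bandwidth. On a coarse enough logarithmic scale, every kernel acts like an indicator.

### 2.2.1 Algorithm

Put $b=\lceil k/t\rceil$, fix a unit vector $u$, and start with $(m_-,m_+)=(0,2^t)$. For $s=1,\dots,t$, do the following.

1. Let $m=(m_-+m_+)/2$. Make $b$ trials at $x_0$ and $b$ trials at the *test site* $x_0+e^{-n}R^{-2m}u$.

2. If the second set of trials has the larger mean response, *accept* the test site and set $m_+=m$. Otherwise set $m_-=m$.

At the end $m_+=m_-+1$. Put $x^*=x_0$ and $h^*=e^{-n}R^{-2m_--1}$.

**Fact.** Accepted sites lie within $h^*/R$ of $x^*$, so their weights are at least $1-1/n$. The other test sites and the grid points lie at distance at least $Rh^*$, so their weights are at most $1/n$.

# Chapter 3. Asymptotic results and their implications

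The kernel and $d$ are fixed, while $t$, $k$ and the design may depend on $n$. Positive constants $c,C$ depend only on the kernel and $d$, unless a subscript shows otherwise. "With high probability" means with probability tending to one.

In the lower bounds, $\sigma\equiv1$ and $M$ is any fixed Lipschitz function. The errors there are standard normal, except in Theorem 3.2(b).

## 3.1 Asymptotic results for kernels with a sharp edge

**Theorem 3.1.** *Let $d\ge2$, let the kernel have a sharp edge of height $\alpha$, and let $n/k\to\infty$. Put*
$$\rho_n=\sqrt{\frac{2\alpha\lceil d/2\rceil\,t\log(n/k)}{k}},$$
*and fix $\eta\in(0,1)$.*

*a) Under (SG), every sequence of $t$-stage designs satisfies, with high probability,*
$$\Delta_n\le(1+\eta)\rho_n+C\sqrt{\frac{t+\log n}{k}}.$$
*For the naive kernel the second term can be omitted.*

*b) If $t/k\to0$, the first design with suitable parameters satisfies $\Delta_n\ge(1-\eta)\rho_n$ with high probability. This error occurs at a nonrandom bandwidth of order $(k/n)^{1/d}$.*

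*Proof.* See Appendix A. □

Thus, when $t=o(k)$ and $k=o(n)$, $\rho_n$ is the exact worst-case error for the naive kernel. The same holds for every kernel with a sharp edge if also $\log n=o(tL)$. For the naive kernel, the window in (b) contains exactly $k$ trials. The lower bound therefore applies to $k$-nearest neighbor regression as well.

Under Dey's moment assumption, the logarithm becomes a power.

**Theorem 3.2.**

*a) Under (FV), for every kernel, every $d$ and every $t$-stage design, $E\Delta_n\le C\sqrt{tn}/k$.*

*b) Let $d\ge2$, let the kernel have a sharp edge, and let $t\le k$ and $n/k\to\infty$. For large $n$ there are a $t$-stage design and i.i.d. errors satisfying (FV), with a law depending on $n$, such that $P(\Delta_n\ge c\sqrt{tn}/k)\ge1/2$.*

*Proof.* See Section A.3. □

## 3.2 Asymptotic results for the remaining cases

**Theorem 3.3.**

*a) Suppose that $d=1$ or that the kernel has no sharp edge. Under (SG), every sequence of $t$-stage designs satisfies, with high probability,*
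$$\Delta_n\le C\sqrt{\frac{t+\log n}{k}}.$$

*b) For every kernel and every $d$, if $t\le k$ and $n/k\to\infty$, there are $t$-stage designs that satisfy, with high probability,*
$$\Delta_n\ge c\sqrt{\frac{t+\log(n/k)}{k}}.$$

*Proof.* See Appendix B. □

The two bounds have the same order if $k\le n^{1-\gamma}$ for some $\gamma>0$, or if $t\ge\log n$.

For a continuous kernel, a very weak floor on the bandwidth removes the dependence on $t$. For a nonrandom $h_0=h_0(n)\in(0,1]$, let $\Delta_n(h_0)$ be the supremum (1.2) restricted to $h\ge h_0$.

**Theorem 3.4.** *Let the kernel be continuous, that is, $p=0$. Put $\Lambda=\log\log(e/h_0)$.*

*a) Under (SG), for any number of stages, $\Delta_n(h_0)\le C\sqrt{(\log n+\Lambda)/k}$ with high probability.*

*b) If $n/k\to\infty$ and $2\log n\le\Lambda\le k$, the second design with $t=\lfloor\Lambda/2\rfloor$ satisfies $\Delta_n(h_0)\ge c\sqrt{\Lambda/k}$ with high probability.*

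*Proof.* See Section B.4. □

## 3.3 Implications for uniform consistency

Call data-dependent bandwidths $h_s(x)\in(0,1]$ *admissible* if both of the following hold.

1. With high probability, $W_s(x,h_s(x))\ge k$ for all $s$ and $x$.
2. For each $r>0$, $(n/k)\,\kappa\big(r/\sup_{s,x}h_s(x)\big)\to0$ in probability.

The second condition controls the bias in (1.3). For a kernel of compact support, it holds whenever the bandwidths tend to zero uniformly in probability.

**Corollary 3.5.** *Let $k\to\infty$ and $n/k\to\infty$. Consider the statement that*
$$\max_{s\le t}\ \sup_{x\in\mathcal X}\big|\hat M_s(x,h_s(x))-M(x)\big|\xrightarrow{P}0$$
*for every continuous $M$, all errors satisfying (SG), every sequence of $t$-stage designs and all admissible bandwidths.*

*a) If $d\ge2$ and the kernel has a sharp edge, the statement holds if and only if $t\log(n/k)=o(k)$.*

*b) In every other case, it holds if and only if $t+\log n=o(k)$.*

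*Proof.* See Section B.5. □

This convergence is the hypothesis placed on the estimates in Theorems 4.1 and 4.3 of [8].

As an example, take the naive kernel, $k=\lfloor\sqrt n\rfloor$ and $t=\lfloor k/\sqrt{\log n}\rfloor$. On the line, every admissible estimate is uniformly consistent. In the plane $\rho_n\to\infty$, and the first design drives the estimated maximum of $M$ to infinity.

# Chapter 4. Concluding Remarks

For the kernels (1.1), sub-Gaussian errors and admissible bandwidths, Dey's conjecture has the following answer.

- For a bounded number of stages, it holds when $k/\log n\to\infty$.
- For a continuous kernel and bandwidths at least a fixed negative power of $n$, the same condition suffices for any number of stages.
- Without such restrictions, the required mass grows with $t$, exactly as in Corollary 3.5.

Our lower bounds concern the class of all $t$-stage designs, and they position trials with very high precision. We do not claim that the two algorithms of [8] produce these errors. The examples show that a proof using only the number of stages and the amount of local data cannot give better conditions.

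## 4.1 Future Works

1. Can $\log n$ be replaced by $\log(n/k)$ in Theorem 3.3(a)?
2. What is the worst-case error under (FV) when $d=1$, or when the kernel has no sharp edge?
3. Can a design that always samples near the maximum of its current estimate produce errors of the size in Theorem 3.1?

# Appendix A. Proofs of Theorems 3.1 and 3.2

Given a collection of trials and a set $A\subset\mathbb R^d$, write $\#A$ for the number of these trials in $A$, and $e(A)$ for the sum of their $e_i$. A subscript $s$ on $\#A$ or $e(A)$ means that only stage $s$ is used.

Put $T=n^{-1}\sum_i|\varepsilon_i|$. Under (SG) or (FV), Chebyshev's inequality gives $P(T>2)\le1/n$. Changing every weight by at most $1/n$ changes $S_s$ by at most $T$ and $W_s$ by at most one.

We often use the following consequence of successive conditioning and Markov's inequality. If $Z_s$ is $\mathcal F_s$-measurable and $E(e^{Z_s}\mid\mathcal F_{s-1})\le g_s$ for constants $g_s$, then
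$$P\Big(\sum_sZ_s>\sum_s\log g_s+u\Big)\le e^{-u}. \tag{A.1}$$

## A.1 Proof of part (a) of Theorem 3.1

We need a bound for a single stage. It is proved in Section A.5.

**Lemma A.1.** *Fix $\lambda>0$ and $N$ trial locations in $\mathbb R^d$, with repetitions allowed. Let their errors $e_i$ be independent and satisfy (SG).*

*a) For $0<\eta\le1$, with the maximum taken over all closed balls,*
$$E\max_B\exp\Big(\lambda e(B)-\tfrac{1+2\eta}{2}\lambda^2\#B\Big)\le C_\eta(1+\lambda^2N)^q.$$

*b) Let $\mathcal C$ be a class of sets of VC dimension at most $V$, and let $\mathcal N$ be a family of sets totally ordered by inclusion. With the maximum taken over $A\in\mathcal C$ and $H\in\mathcal N$ such that $A\subset H$,*
$$E\max_{A,H}\exp\big(\lambda e(A)-\lambda^2\#H\big)\le C_V.$$

Take $\lambda=\rho_n$. For either sign, put
$$Z_s=\max_B\Big(\pm\lambda e_s(B)-\tfrac{1+2\eta}{2}\lambda^2\#_sB\Big).$$
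Since a ball can miss every trial, $Z_s\ge0$. Lemma A.1(a), applied conditionally, gives $g_s=C_\eta(1+\lambda^2n_s)^q$ in (A.1). Now $\lambda^2n/t=2\alpha qLe^L$ and $L\to\infty$. By concavity of the logarithm,
$$\sum_s\log g_s\le t\log C_\eta+qt\log(1+\lambda^2n/t)=(1+o(1))qtL.$$

Apply (A.1) with $u=\eta tL$. With high probability, $\sum_sZ_s\le(1+2\eta)qtL$ for both signs. The partial sums obey the same bound, because $Z_s\ge0$. So for the trials of the first $s$ stages, for every $s$ and every ball $B$,
$$|e(B)|\le(1+2\eta)\Big(\frac\lambda2\#B+\frac{qtL}\lambda\Big).$$

Take $B=B(x,r_ph)$, so that $\alpha\#B\le W_s(x,h)$. If $W_s\ge k$, then
$$\frac{\alpha|e(B)|}{W_s}\le(1+2\eta)\Big(\frac\lambda2+\frac{\alpha qtL}{\lambda k}\Big)=(1+2\eta)\rho_n.$$
The remainder $S_s-\alpha e(B)$ vanishes for the naive kernel. In general it is bounded by Lemma B.1 below. Replacing $\eta$ by $\eta/2$ finishes the proof. □

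## A.2 Proof of part (b) of Theorem 3.1

Let $k'=\lceil k/\alpha\rceil$. Write $k'$ as a sum of $qt$ integers $b_{s,a}$ that differ by at most one. Since $t=o(k)$, each is $(1+o(1))k/(\alpha qt)$. Take $N=\lfloor n/(2k')\rfloor$. The first design then uses $Nk'\le n/2$ trials, and $\log N=L+O(1)$.

The largest error sum at a site of group $(s,a)$ is $\sqrt{b_{s,a}}\,\xi_{s,a}$, where $\xi_{s,a}$ is the maximum of $N$ independent standard normals. These maxima are independent, since they involve disjoint nonrandom sets of indices. Each has mean $(1+o(1))\sqrt{2L}$. Each has variance at most one, by the Gaussian Poincaré inequality. Hence
$$\sum_{s,a}\sqrt{b_{s,a}}\,\xi_{s,a}=(1+o(1))\sqrt{2qtLk/\alpha}+O_P(\sqrt k).$$

Within a group, $M$ varies by $O(e^{-n})$. Choosing the winners by their responses, rather than by their errors, therefore lowers this total by at most $O(ne^{-n})$. By the Fact in Section 2.1,
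$$S_t(x^*,h^*)=(1+o_P(1))\sqrt{2\alpha qtLk},\qquad k\le W_t(x^*,h^*)\le k+2.$$
Since $k\to\infty$, the ratio is $(1+o_P(1))\rho_n$. □

## A.3 Proof of Theorem 3.2

(a) We have $\kappa=\int_0^1\mathbf 1\{\kappa>y\}\,dy$, and the level sets of the kernel are balls. Open and closed balls cut out the same subsets of a finite set. Therefore
$$k\Delta_n\le\sum_s\max_B|e_s(B)|.$$

Condition on $\mathcal F_{s-1}$ and symmetrize with independent random signs $\zeta_i$. For fixed reals $v_i$ and fixed points $x_i$,
$$E\max_B\Big|\sum\zeta_iv_i\mathbf 1_B(x_i)\Big|\le C\Big(\sum v_i^2\Big)^{1/2}.$$
This is Dudley's entropy bound combined with the uniform covering bound for VC classes [16, Corollary 2.2.8 and Theorem 2.6.4]. Taking $v_i=e_i$ and using Jensen's inequality gives $E\max_B|e_s(B)|\le C\sqrt{n_s}$. Finally, $\sum_s\sqrt{n_s}\le\sqrt{tn}$.

(b) Run the first design with $b_{s,a}=1$ and $N=\lfloor n/(4qt)\rfloor$, so that $N\to\infty$. In the first stage, add $k'=\lceil k/\alpha\rceil$ trials at $x_0$. For large $n$ this uses at most $n/2$ trials. Let each error equal $\sqrt{N-1}$ with probability $1/N$, and $-1/\sqrt{N-1}$ otherwise. This law satisfies (FV).

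Each group contains a positive error with probability at least $1-e^{-1}$. For large $n$, its winner then has a positive error. Apply Markov's inequality to the number of the other groups. It shows that at least $qt/4$ winners have positive errors with probability at least $1-4/(3e)>0.509$.

The added trials have a common weight in $[\alpha,1]$, and their error sum is $O_P(\sqrt k)$. Thus $k\le W_t(x^*,h^*)\le k'+qt\le Ck$. On the event above,
$$S_t(x^*,h^*)\ge\frac{\alpha qt}4\sqrt{N-1}-\frac{qt}{\sqrt{N-1}}-O_P(\sqrt k).$$
The first term has order $\sqrt{tn}$, and the others are $o_P(\sqrt{tn})$. □

## A.4 Proof of Lemma 2.1

Write $\mathbb R^d=\mathbb R^{d-q}\oplus\mathbb R^q$, and let $\tau_1,\dots,\tau_q$ be an orthonormal basis of the second summand. Since $d\ge2$, we have $d-q\ge\max(q-1,1)$.

If $q\ge2$, let $u_1,\dots,u_q\in\mathbb R^{d-q}$ be the unit vertices of a regular simplex centered at the origin. If $q=1$, let $u_1$ be any unit vector of $\mathbb R^{d-q}$. In either case, if $\sum_a\nu_a=0$, the vector $v=\frac{q-1}q\sum_a\nu_au_a$ satisfies $\langle u_a,v\rangle=\nu_a$ for all $a$.

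Given $\mathbf j$, we can therefore choose $v_{\mathbf j}\in\mathbb R^{d-q}$ with
$$2\langle u_a,v_{\mathbf j}\rangle=\frac{\|\mathbf j\|^2}{q^2}-\frac{j_a^2}q\qquad(1\le a\le q),$$
because the right sides sum to zero. Put $2\beta_j=(\frac1q-1)j^2-\frac1{2q}$. For $\theta>0$, define
$$z_{a,j}=(1+\theta^2\beta_j)u_a+\theta j\tau_a,\qquad y_{\mathbf j}=\theta^2v_{\mathbf j}+\frac\theta q\sum_{a'}j_{a'}\tau_{a'}.$$
As $\theta\to0$ with $N$ fixed,
$$\begin{aligned}\|z_{a,j}-y_{\mathbf j}\|^2&=1+\theta^2\Big(2\beta_j-2\langle u_a,v_{\mathbf j}\rangle+j^2-\frac{2jj_a}q+\frac{\|\mathbf j\|^2}{q^2}\Big)+O(\theta^4)\\&=1+\frac{\theta^2}q\Big((j-j_a)^2-\frac12\Big)+O(\theta^4).\end{aligned}$$
There are only finitely many triples $(a,j,\mathbf j)$. A small enough $\theta$ therefore meets all the requirements. □

## A.5 Proof of Lemma A.1

Identify a subset of $\mathbb R^d$ with the set of trials it contains. Call a family *$\delta$-separated* if the symmetric difference of any two members has more than $\delta$ elements. We use two published bounds, for $\delta>0$.

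**(P1)** (Haussler [12].) A $\delta$-separated family of subsets of an $N$-element set, of VC dimension at most $V$, has at most $C_V(1+N/\delta)^V$ members.

**(P2)** (Shallow packing for balls [9].) A $\delta$-separated family of sets of size at most $\mu$, cut from $N$ points of $\mathbb R^d$ by balls, has at most $C(1+N/\delta)^q(1+\mu/\delta)^{d+1-q}$ members.

For $\delta<1$, (P1) is Sauer's lemma and (P2) is the Clarkson–Shor bound [6]. The usual form of (P2) is $O(N^q\mu^{d+1-q}/\delta^{d+1})$, for integers $1\le\delta\le N/2^{d+2}$ and $\delta/2\le\mu\le N$. Larger $\delta$ is covered by (P1), and $\mu<\delta/2$ allows only one set. Rounding affects only the constant. Repeated or degenerate points can be perturbed, since each of the finitely many sets is cut out by a ball with no point on its boundary.

**Chaining.** Let $\mathcal A$ be a nonempty family of sets of at most $\mu$ trials. Suppose that, for each $j\ge0$, its $4^{-j}\lambda^{-2}$-separated subfamilies have at most $Q4^{Vj}$ members, where $Q\ge1$. We claim that
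$$E\max_{A\in\mathcal A}e^{\lambda e(A)}\le C_{V,\eta}\,Q\,e^{(1+\eta)\lambda^2\mu/2}. \tag{A.2}$$

Let $\mathcal A_j$ be a maximal $4^{-j}\lambda^{-2}$-separated subfamily. Stop at the first $j$ with $4^{-j}\lambda^{-2}<1$, where $\mathcal A_j=\mathcal A$. For $j\ge1$, give each $A\in\mathcal A_j$ a parent $A'\in\mathcal A_{j-1}$ that differs from it in at most $4^{1-j}\lambda^{-2}$ trials. Put
$$U_0=\max_{\mathcal A_0}e(A),\qquad U_j=\max_{\mathcal A_j}\big(e(A)-e(A')\big).$$
Then $\max_{\mathcal A}e(A)\le\sum_jU_j$.

Let $\pi_0=1/(1+\eta)$ and $\pi_j=(1-\pi_0)2^{-j}$ for $j\ge1$, so that $\sum_j\pi_j\le1$. Use Hölder's inequality, bound each maximum of exponentials by their sum, and apply (SG). This gives
$$\begin{aligned}\log Ee^{\lambda\sum_jU_j}&\le\sum_j\pi_j\log Ee^{\lambda U_j/\pi_j}\\&\le\sum_j\pi_j(\log Q+Vj\log4)+\frac{\lambda^2\mu}{2\pi_0}+\sum_{j\ge1}\frac{4^{1-j}}{2\pi_j}.\end{aligned}$$
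The series converge, and (A.2) follows.

**Part (a).** For an integer $m\ge1$, consider the balls with $m-1\le\lambda^2\#B<m$. By (P2), we may apply (A.2) with
$$\mu=m/\lambda^2,\qquad V=d+1,\qquad Q=C(1+\lambda^2N)^q(1+m)^{d+1}.$$
Summing over $m$ bounds the required expectation by
$$C_\eta(1+\lambda^2N)^q\sum_{m\ge1}(1+m)^{d+1}e^{(1+\eta)m/2-(1+2\eta)(m-1)/2}.$$
The sum is finite.

**Part (b).** Consider the pairs with $m-1\le\lambda^2\#H<m$. Since $\mathcal N$ is nested, all the corresponding sets $A$ lie in a single set of fewer than $m/\lambda^2$ trials. By (P1), we may apply (A.2) with $\mu=m/\lambda^2$, $Q=C_V(1+m)^V$ and $\eta=1/2$. The expectation is therefore at most
$$C_V\sum_{m\ge1}(1+m)^Ve^{3m/4-(m-1)}<\infty.\qquad□$$

# Appendix B. Proofs of Theorems 3.3 and 3.4

## B.1 Proof of part (a) of Theorem 3.3

If $d\ge2$ and the kernel has a sharp edge, let $S_s^\circ$ be $S_s$ with the contribution of $\alpha\mathbf 1_{[0,r_p]}$ removed. Otherwise let $S_s^\circ=S_s$. Part (a) is a special case of the next lemma, which is proved in Section B.3.

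**Lemma B.1.** *Assume (SG) and $n\ge2$. With probability at least $1-3/n$,*
$$|S_s^\circ(x,h)|\le C\,W_s(x,h)\sqrt{(t+\log n)/k}$$
*for all $s,x,h$ with $W_s(x,h)\ge k$.*

## B.2 Proof of part (b) of Theorem 3.3

**The case $t\le L$.** One stage is enough. Choose $N=\lfloor n/2k\rfloor$ distinct sites in $B(x_0,1/(4G))$ and make $k$ trials at each. Take $h^*\le(k/n)^{1/d}$ so small that a window centered at a site gives weight at most $1/n$ to all trials elsewhere.

Let $x^*$ be the site with the largest error sum. That sum is $(1+o_P(1))\sqrt{2kL}$, and $k\le W_t(x^*,h^*)\le k+1$. Hence $S_t/W_t\ge\frac12\sqrt{L/k}$ with high probability.

**The case $t>L$.** Use the second design, which needs $2bt\le4k\le n/2$ trials. The following analysis requires only $t\to\infty$, $t\le k$ and $n/k\to\infty$.

Let $\sqrt b\,Z_s$ and $\sqrt b\,Z_s'$ be the error sums of stage $s$ at the test site and at $x_0$. The variables $Z_s,Z_s'$ are independent standard normals. The values of $M$ at the two sites differ by $O(e^{-n})$. So, outside an event of probability $O(t\sqrt b\,e^{-n})$, the accepted sites are exactly those with $Z_s>Z_s'$. By the Fact in Section 2.2,
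$$S_t(x^*,h^*)\ge\sqrt b\sum_{s=1}^t\big(Z_s'+Z_s\mathbf 1\{Z_s>Z_s'\}\big)-T,$$
$$k\le bt\le W_t(x^*,h^*)\le2bt+1.$$

The summands are i.i.d. with mean $1/(2\sqrt\pi)>1/4$. By the law of large numbers and $b\le2k/t$, with high probability
$$\frac{S_t(x^*,h^*)}{W_t(x^*,h^*)}\ge\frac{\sqrt b\,t/4}{3bt}\ge\frac1{12}\sqrt{\frac t{2k}}. \tag{B.1}$$
In both cases the ratio is at least $\frac1{24}\sqrt{(t+L)/k}$. □

## B.3 Proof of Lemma B.1

The idea is to describe a window by the first trials that fall in it. Naming those trials costs $\log n$ once. After that, Lemma A.1(b) charges only a constant for each stage.

Put $\Gamma=C_1(t+\log n)$ and $\lambda=\sqrt{\Gamma/k}$, where $C_1\ge1$ is a large constant. We work on the event $T\le2$ and on two further events.

**First event.** Let $\mathcal C$ be the class of intersections of a closed ball with a product of intervals. Its VC dimension is bounded in terms of $d$. To the trial $i$ attach the nested family of closed balls centered at $X_i$. If $d=1$, also attach the two nested families $\{[X_i,y]:y\ge X_i\}$ and $\{[y,X_i):y\le X_i\}$.

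Fix $1\le i<j\le n+1$, an attached family and a sign. The family is known when the stage containing $i$ begins. We may therefore apply Lemma A.1(b) conditionally, stage by stage, to the trials with indices in $[i,j)$. Use (A.1) with $u=\log(6n^3)$, and take a union bound over the at most $6n^2$ choices. With probability at least $1-1/n$,
$$\Big|\sum_{i\le l<j}e_l\mathbf 1_A(X_l)\Big|\le\lambda\sum_{i\le l<j}\mathbf 1_H(X_l)+\frac\Gamma\lambda \tag{B.2}$$
for all $i<j$, all $H$ in a family attached to $i$, and all $A\in\mathcal C$ with $A\subset H$.

**Second event.** Consider the functions
$$\xi\mapsto\kappa_0(\|v+\gamma\xi\|)\ \text{ on }\mathbb R^d,\qquad\|v\|\le R,\quad 1/R\le\gamma\le2R. \tag{B.3}$$
If $\|\xi\|\ge2R^2$, all of them take values in $[0,1/n]$. If $\|\xi\|\le2R^2$, moving $v$ by at most $1/(2R)$ and $\gamma$ by at most $1/(4R^3)$ changes the value by at most $1/n$, by (2.1). So the family contains a $1/n$-net $\mathcal G$ for the supremum norm, with $|\mathcal G|\le n^C$.

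For $i<j\le l$, put $\xi_l^{ij}=(X_l-X_i)/\|X_j-X_i\|$, or zero if $X_j=X_i$. For $f\in\mathcal G$, the weight $f_l=f(\xi_l^{ij})\in[0,1]$ is known before $\varepsilon_l$ is drawn. Hence $\exp(\pm\lambda\sum f_le_l-\lambda^2\sum f_l)$ has mean at most one, with sums over any fixed range $j\le l\le n'$. By a union bound, with probability at least $1-1/n$,
$$\Big|\sum_{j\le l\le n'}f(\xi_l^{ij})e_l\Big|\le\lambda\sum_{j\le l\le n'}f(\xi_l^{ij})+\frac\Gamma\lambda \tag{B.4}$$
for all $i<j\le n'\le n$ and all $f\in\mathcal G$.

Now fix $s,x,h$ with $W=W_s(x,h)\ge k$, and use only the trials up to $n'=n_1+\dots+n_s$. We bound the terms of (1.1) separately.

**A jump that is not a sharp edge.** Let the jump be at radius $r$. There is a fixed $r'>r$ with $\kappa(r')>0$. Partition $B(x,rh)$ by half-open cubes of diameter $(r'-r)h$. This gives at most $C$ pieces, all in $\mathcal C$.

Suppose that a piece $A$ contains a trial, and let $i$ be the first one. Then
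$$A\subset H:=B(X_i,(r'-r)h)\subset B(x,r'h),$$
so $\#H\le W/\kappa(r')$. Apply (B.2) with $j=n'+1$ and sum over the pieces. We get $|e(B(x,rh))|\le C(\lambda W+\Gamma/\lambda)$.

**A sharp edge when $d=1$.** Write $B(x,r_ph)=[y,y']$. If it contains a trial, let $i$ be the first one. Apply (B.2) with $A=H=[y,X_i)$, and again with $A=H=[X_i,y']$. This gives $|e([y,y'])|\le\lambda W/\alpha+2\Gamma/\lambda$.

**The Lipschitz part.** Put $w_l=\kappa_0(\|X_l-x\|/h)$. Let $i$ be the first index with $\|X_i-x\|\le Rh$. If there is none, then $|\sum w_le_l|\le T$. Otherwise let $j$ be the first index after $i$ with
$$h/R<\|X_j-X_i\|\le2Rh,$$
and put $j=n'+1$ if there is none. We define weights $\tilde w_l$ with $|\tilde w_l-w_l|\le1/n$.

- For $l<i$, put $\tilde w_l=0$.

- For $i\le l<j$, put $\tilde w_l=w_i\mathbf 1\{\|X_l-X_i\|\le h/R\}$. By the choice of $j$, such a point is either within $h/R$ of $X_i$ or farther than $Rh$ from $x$. In both cases (2.1) applies.

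- For $l\ge j$, we have $w_l=\kappa_0(\|v+\gamma\xi_l^{ij}\|)$ with $v=(X_i-x)/h$ and $\gamma=\|X_j-X_i\|/h$. This is a function of the form (B.3). Choose $f\in\mathcal G$ within $1/n$ of it, and put $\tilde w_l=f(\xi_l^{ij})$.

On the middle range, use (B.2) with $A=H=B(X_i,h/R)$ and multiply by $w_i\le1$. On the last range, use (B.4). Since $\sum\tilde w_l\le W+1$,
$$\Big|\sum w_le_l\Big|\le T+\lambda(W+1)+2\Gamma/\lambda.$$

Finally, $W\ge1$ and $1\le\Gamma/\lambda=\lambda k\le\lambda W$. Each of the at most $p+1$ contributions to $S_s^\circ$ is therefore at most $C\lambda W$ in absolute value. □

## B.4 Proof of Theorem 3.4

(a) Put $\Gamma=C_1(\log n+\Lambda)$ and $\lambda=\sqrt{\Gamma/k}$. There are at most $2e^\Lambda$ numbers of the form $D=2^{-m}$, with $m$ an integer, in $[h_0,1]$. For such a $D$, for $f\in\mathcal G$ and for $l\ge i$, the weight $f((X_l-X_i)/D)$ is known before $\varepsilon_l$ is drawn. The argument for (B.4) shows that, with probability at least $1-1/n$, the same inequality holds for all these weights on all ranges $i\le l\le n'$.

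Given $s$, $x$ and $h\ge h_0$, choose $D\in[h,2h)$ of this form. Let $i$ be the first index with $\|X_i-x\|\le Rh$. The weights before $i$ are at most $1/n$, as are all the weights if there is no such index. From $i$ onward, the weights are given by (B.3) with $v=(X_i-x)/h$, $\gamma=D/h$ and $\xi=(X_l-X_i)/D$. Approximating from $\mathcal G$ gives
$$|S_s|\le T+\lambda(W_s+1)+\Gamma/\lambda.$$
If $T\le2$ and $W_s\ge k$, the right side is at most $C\lambda W_s$.

(b) We have $t=\lfloor\Lambda/2\rfloor\to\infty$ and $t\le k$, so (B.1) holds. Since $\Lambda\ge2\log n$, for large $n$
$$\log(e/h^*)\le1+n+2^{t+1}\log R\le e^\Lambda.$$
Thus $h^*\ge h_0$, and the window in (B.1) counts toward $\Delta_n(h_0)$. □

## B.5 Proof of Corollary 3.5

**Sufficiency.** Since $\log n=L+\log k$, the condition $tL=o(k)$ implies $t+\log n=o(k)$. Theorem 3.1(a) or Theorem 3.3(a) therefore gives $\Delta_n\to0$ in probability. Apply (1.3), letting first $n\to\infty$ and then $r\to0$.

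**Necessity.** Suppose that the stated condition fails, and pass to a subsequence.

In case (a), we may assume that $tL/k$ is bounded below by a positive constant. Put $t'=\min(t,\lceil k/L\rceil)$. Then $t'/k\to0$, and $t'L/k$ is still bounded below. Use the design of Section A.2 with $t'$ stages.

In case (b), since $(\log k)/k\to0$, we may assume that $(t+L)/k$ is bounded below by a positive constant. Use the design of Section B.2 with $t'=\min(t,k)$ stages.

Adding empty stages makes either one a $t$-stage design. With high probability it has a window $(x^*,h^*)$ with $W_t\ge k$ and $h^*\le C(k/n)^{1/d}$, in which $S_t/W_t$ exceeds a fixed positive number.

It remains to include this window in an admissible choice of bandwidths. Fix $r_0>0$ with $\kappa(r_0)\ge1/2$, and put $\bar h=\sqrt d/(r_0G)$. Every $x$ lies within $\sqrt d/G$ of a grid point with at least $2k$ spare trials. Hence $W_s(x,\bar h)\ge k$ for all $s$ and $x$. Use $\bar h$ everywhere, except that $h_t(x^*)=h^*$. For the one-stage design of Section B.2, use $h^*$ at all $N$ sites, so that the choice depends only on the data.

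All these bandwidths are at most $C(k/n)^{1/d}$. Since $r^d\kappa(r)\to0$ and $n/k\to\infty$, they are admissible. By (1.3), the bias at $x^*$ tends to zero. So, with high probability, $\hat M_t(x^*,h^*)-M(x^*)$ stays above a positive constant along the subsequence. □

# Bibliography

[1] Alon N., Ben-Eliezer O., Dagan Y., Moran S., Naor M. and Yogev E., Adversarial laws of large numbers and optimal regret in online classification, *Proceedings of STOC* (2021).

[2] Ben-David S., Pál D. and Shalev-Shwartz S., Agnostic online learning, *Proceedings of COLT* (2009).

[3] Ben-Eliezer O. and Yogev E., The adversarial robustness of sampling, *Proceedings of PODS* (2020).

[4] Bettinger J., Portier F. and Saumard A., On the pointwise and sup-norm errors for local regression estimators, arXiv:2507.07132 (2025).

[5] Bhattacharjee R., So G. and Dasgupta S., Consistency of the $k_n$-nearest neighbor rule under adaptive sampling, *Advances in Neural Information Processing Systems* **38** (2025).

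[6] Clarkson K. L. and Shor P. W., Applications of random sampling in computational geometry, II, *Discrete & Computational Geometry* **4** (1989), 387–421.

[7] Devroye L. P., The uniform convergence of the Nadaraya–Watson regression function estimate, *Canadian Journal of Statistics* **6** (1978), 179–191.

[8] Dey P. S., *Adaptive Design for Locating the Maxima of a Regression Function: A Nonparametric Approach*, dissertation, Indian Statistical Institute, 2007.

[9] Dutta K., Ezra E. and Ghosh A., Two proofs for shallow packings, *Discrete & Computational Geometry* **56** (2016), 910–939. The statement for balls is Corollary 4.2 of Ezra E., Shallow packings in geometry, arXiv:1412.5215.

[10] Edelsbrunner H. and Pach J., Maximum Betti numbers of Čech complexes, *Proceedings of SoCG* (2024), arXiv:2310.14801.

[11] Einmahl U. and Mason D. M., Uniform in bandwidth consistency of kernel-type function estimators, *Annals of Statistics* **33** (2005), 1380–1403.

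[12] Haussler D., Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *Journal of Combinatorial Theory, Series A* **69** (1995), 217–232.

[13] Jiang H., Non-asymptotic uniform rates of consistency for $k$-NN regression, *Proceedings of AAAI* (2019), arXiv:1707.06261.

[14] Mack Y. P. and Silverman B. W., Weak and strong uniform consistency of kernel regression estimates, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **61** (1982), 405–415.

[15] Rakhlin A., Sridharan K. and Tewari A., Sequential complexities and uniform martingale laws of large numbers, *Probability Theory and Related Fields* **161** (2015), 111–153.

[16] van der Vaart A. W. and Wellner J. A., *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[17] Wang Q. and Chan N., Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression, *Bernoulli* **20** (2014), 207–230.
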